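\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\V}{\mathcal V}
\newcommand{\Sd}{\mathbb S}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\title{Minimal-norm dissipative mappings:\\ sharp bounds in every unitarily invariant norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
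\maketitle

\begin{abstract}
In this paper, we determine how small a matrix $\Delta$ with $\Delta X=Y$ and $\Delta+\Delta^*\succeq0$ can be. If such dissipative mappings exist, then one of them satisfies $\sigma_{2j-1}(\Delta)\le\sigma_j(YX^\dagger)$ for all $j$ at once. It is obtained by a finite construction and is real for real data. This gives the exact worst-case value of the minimal norm in every unitarily invariant norm, for any prescribed singular values of $YX^\dagger$. In the Schatten $q$-norm, dissipativity costs at most the sharp factor $2^{1/q}$, and in the spectral norm we give a minimizer in closed form. For the Frobenius norm, we show that the formula of Baghel, Gillis and Sharma (arXiv:2104.01170) overestimates the squared minimum, by a factor whose largest value is the golden ratio. We express the true minimum through a matrix equation and prove that it has no formula in radicals.
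\end{abstract}

\section{Introduction}

This paper is about the size of dissipative mappings. For $\F\in\{\R,\C\}$ and $X,Y\in\C^{n,m}$, these are the elements of
\[
\Sd_\F(X,Y):=\{\Delta\in\F^{n,n}:~\Delta+\Delta^*\succeq0,~\Delta X=Y\}.
\]
Assuming that this set is not empty, we ask three questions.
\begin{enumerate}
\item {\it Singular values}: how small can all singular values of a dissipative mapping be made simultaneously?
\item {\it Cost of the structure}: in a given unitarily invariant norm, by how much can the smallest dissipative mapping exceed the smallest unstructured solution $YX^\dagger$?
\item {\it Exact minimizers}: which mappings attain the minimal spectral and Frobenius norms?
\end{enumerate}

For linear structures such as Hermitian matrices, mappings of minimal spectral and Frobenius norm are given in~\cite{MMT08,AA14}. The spectral norm results go back to the norm-preserving extension theorems of Krein~\cite{Kre47} and of Davis, Kahan and Weinberger~\cite{DKW82}. Semidefinite constraints enter through dissipative Hamiltonian (DH) systems $\dot x=(J-R)Qx$, where $J^*=-J$, $R\succeq0$ and $Q\succ0$; see~\cite{MMS16}. A perturbation that changes $J$ and decreases $R$ adds to $J-R$ a matrix $\Delta$ with $\Delta+\Delta^*\succeq 0$. Minimal-norm dissipative mappings therefore give bounds for the stability radii of such systems.

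With this motivation, Baghel, Gillis and Sharma~\cite[Theorem~3.2]{BGS21} decided when $\Sd_\C(X,Y)$ is nonempty and parametrized it. The last part of their theorem states that the element of minimal Frobenius norm is
\begin{equation}\label{eq:H}
\mathcal H:=YX^\dagger-(YX^\dagger)^*\mathcal P_X,\qquad
\|\mathcal H\|_F^2=2\|YX^\dagger\|_F^2-\|XX^\dagger YX^\dagger\|_F^2,
\end{equation}
where $\mathcal P_X=I_n-XX^\dagger$. This part, which is restated for vectors in~\cite[Theorem~8]{BS22}, is not correct. For $x=[1~~0]^T$ and $y=[1~~3]^T$, both
\begin{equation}\label{eq:counter}
\mathcal H=\begin{bmatrix}1&-3\\3&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&-1\\3&1\end{bmatrix}
\end{equation}
are dissipative mappings from $x$ to $y$, and their squared Frobenius norms are $19$ and $12$. In their work on the related Procrustes problem, Gillis and Sicilia~\cite[Theorem~3.4]{GS25} correctly reduced the real Frobenius problem to the minimization of a strictly convex quartic function. They noted that no closed form is available and treated this function numerically.

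For the spectral norm, the closest result is the constrained unitary dilation theorem of Choi and Li~\cite{CL01}. One can deduce from it that the minimum is $\|YX^\dagger\|$; see Remark~\ref{rem:CL}. Like Krein's theorem, it controls only the largest singular value. We are not aware of an earlier sharp bound for all singular values together, even for Hermitian mappings.

\subsection{Contributions and outline of the paper}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. Throughout, we assume $X\neq0$ and write
\[
T:=YX^\dagger,\qquad \sigma_j:=\sigma_j(T),\qquad p:=\rank X,\qquad d:=\rank[X~~Y]-p .
\]
We construct a dissipative mapping whose singular values are bounded, entry by entry, by
\begin{equation}\label{eq:tau}
\tau:=(\sigma_1,\sigma_1,\sigma_2,\sigma_2,\dots,\sigma_d,\sigma_d,\;\sigma_{d+1},\dots,\sigma_p,\;0,\dots,0)\in\R^n .
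\end{equation}
The resulting bound on the minimal norm is sharp for every unitarily invariant norm and all admissible values of $p$, $d$ and $\sigma_1,\dots,\sigma_p$. In Section~\ref{sec:spec}, we give an explicit mapping of minimal spectral norm and find the infimum of each singular value separately. In Section~\ref{sec:frob}, we correct~\eqref{eq:H} and determine its largest possible error. Section~\ref{sec:ex} gives two examples. The second shows that the closed form missing in~\cite{GS25} cannot be one in radicals.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X^\dagger$ for the Moore--Penrose inverse, and $e_j$ for the standard basis vectors. The singular values $\sigma_1(L)\ge\sigma_2(L)\ge\cdots$ of a matrix, or of a linear map $L$ defined on a subspace, are continued by zeros. A unitarily invariant norm on $\F^{n,n}$ is written $\uin{M}=\Phi(\sigma_1(M),\dots,\sigma_n(M))$, where $\Phi$ is a symmetric gauge function. When $\Phi$ is the $\ell_q$-norm, this is the Schatten norm $\|M\|_{S_q}$.

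\section{Preliminaries}\label{sec:prelim}

We first recall the existence part of the theorem of~\cite{BGS21}. It also covers real data, for which $\mathcal H$ is real.

\begin{theorem}[{\cite[Theorem~3.2]{BGS21}}]\label{thm:exist}
Let $X,Y\in\F^{n,m}$. The set $\Sd_\F(X,Y)$ is nonempty exactly when $TX=Y$ and $X^*Y+Y^*X\succeq0$, and then it contains $\mathcal H$.
\end{theorem}

In this situation $d\le\rank Y=\rank T\le p$, so that $\sigma_j>0$ for $j\le d$. Every solution of $\Delta X=Y$ satisfies $\Delta XX^\dagger=T$, and therefore
\begin{equation}\label{eq:lower}
\sigma_k(\Delta)\ge\sigma_k\qquad\text{for all }k.
\end{equation}
The next two lemmas are standard.

\begin{lemma}[{\cite[Chapters~III and~IV]{Bha97}}]\label{lem:std}
\leavevmode
\begin{enumerate}
\item If $L$ is the restriction of a linear map $L'$ to a subspace of codimension $c$ in its domain, then $\sigma_{j+c}(L')\le\sigma_j(L)$ for all $j$.
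\item Replacing the off-diagonal entries of a square matrix by zeros does not increase any unitarily invariant norm.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:block}
Let $M=\begin{bmatrix}N&E^*\\E&P\end{bmatrix}$ be Hermitian. Then $M\succeq0$ if and only if $N\succeq0$, $\nul(N)\subseteq\nul(E)$ and $P\succeq EN^\dagger E^*$. In that case $\|E\|_F^2\le\|N\|_F\|P\|_F$.
\end{lemma}
\begin{proof}
The equivalence is due to Albert~\cite{Alb69}. If $M=[F~~G]^*[F~~G]$, then
\[
\|E\|_F^2=\trace(FF^*GG^*)\le\|FF^*\|_F\|GG^*\|_F=\|N\|_F\|P\|_F.\qedhere
\]
\end{proof}

We will use the following observation twice.

\begin{lemma}\label{lem:cs}
Let $x,y\in\C^n$ and $t\in\R$. If $\|y\|\le|t|\,\|x\|$ and $x^*y=it\|x\|^2$, then $y=itx$.
\end{lemma}
\begin{proof}
Expanding the square gives $\|y-itx\|^2=\|y\|^2-t^2\|x\|^2\le0$.
\end{proof}

\section{Dissipative mappings with small singular values}\label{sec:main}

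In this section, we build a dissipative mapping by enlarging its domain one dimension at a time. Let $\V$ be a subspace of $\F^r$. We call a linear map $L:\V\to\F^r$ \emph{dissipative} if the Hermitian form
\[
h_L(x,x'):=x^*Lx'+(Lx)^*x',\qquad x,x'\in\V,
\]
is positive semidefinite. The key fact is that when $c$ dimensions are missing, one of them can be added without moving the $c$ largest singular values. In the complex case we adjoin a vector orthogonal to $\range(L-itI)$ as an eigenvector, a device that goes back to von Neumann~\cite{vN30}. What matters here is the choice of $t$, which changes from step to step, and of the vector.

\begin{lemma}\label{lem:step}
Let $\V\subset\F^r$ have codimension $c\ge1$, and let $L:\V\to\F^r$ be dissipative with $\sigma_c(L)>0$. Then $L$ has a dissipative extension $L':\V'\to\F^r$ to a subspace $\V'\supset\V$ of codimension $c-1$ such that
\[
\sigma_j(L')=\sigma_j(L)\quad\text{for }j=1,\dots,c,\qquad\text{and}\qquad\rank h_{L'}=\rank h_L .
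\]
\end{lemma}

\begin{proof}
Set $t=\sigma_c(L)$. Take an orthonormal basis of $\V$ of right singular vectors of $L$, ordered by decreasing singular values. Let $\V_1$ be spanned by the first $c-1$ of them and $\V_2$ by the others. Then
\begin{equation}\label{eq:split}
\V_1\perp\V_2,\qquad L\V_1\perp L\V_2,\qquad \|L|_{\V_2}\|=t .
\end{equation}

\emph{Step 1: a complex vector.} In this step we work in $\C^r$. If $\F=\R$, we complexify $L$ and the subspaces, which preserves~\eqref{eq:split}. Define
\[
\mathcal N=\{x\in\V:~Lx=itx\},\qquad \mathcal Z=\big(\V_1+(L-itI)\V\big)^\perp .
\]
Since $\dim (L-itI)\V=r-c-\dim\mathcal N$, we have
\[
\dim\mathcal Z\ge r-(c-1)-(r-c-\dim\mathcal N)=\dim\mathcal N+1 .
\]
Any $z\in\mathcal Z\cap\V$ lies in $\V_2$ and satisfies $z^*Lz=it\|z\|^2$, so it lies in $\mathcal N$ by Lemma~\ref{lem:cs}. Hence $\mathcal Z\not\subseteq\V$, and there is $z\in\C^r$ with
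\begin{equation}\label{eq:z}
z\notin\V,\qquad z\perp\V_1,\qquad z^*Lx=it\,z^*x\quad\text{for all }x\in\V .
\end{equation}
These properties are preserved when $z$ is multiplied by a nonzero scalar.

\emph{Step 2: a new pair of vectors over $\F$.} We claim that there are $u\in\F^r\setminus\V$ and $v\in\F^r$ such that
\begin{gather}
u\perp\V_1,\qquad \real(u^*v)=0,\qquad \|v\|\le t\|u\|,\label{eq:uv1}\\
u^*Lx+v^*x=0\quad\text{and}\quad v^*Lx=t^2u^*x\qquad\text{for all }x\in\V.\label{eq:uv2}
\end{gather}
If $\F=\C$, then $u=z$ and $v=itz$ have these properties by~\eqref{eq:z}.

Let $\F=\R$. Multiply $z$ by a unimodular scalar so that $z^Tz$ is real and nonnegative, and write $z=u+iw$ with $u,w\in\R^r$. Then $u^Tw=0$ and $\|w\|\le\|u\|$. In particular $u\ne0$. Taking real and imaginary parts in~\eqref{eq:z} gives $u\perp\V_1$ and
\[
u^TLx=t\,w^Tx,\qquad w^TLx=-t\,u^Tx\qquad\text{for all }x\in\V .
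\]
Thus~\eqref{eq:uv1} and~\eqref{eq:uv2} hold with $v=-tw$, and we are done if $u\notin\V$. Suppose that $u\in\V$. Then $w\notin\V$, by the first condition in~\eqref{eq:z}. Also $u\in\V_2$, so that
\[
t\|u\|^2=-w^TLu\le t\|w\|\,\|u\|.
\]
It follows that $\|w\|=\|u\|$, that is, $z^Tz=0$. We may therefore repeat the construction with $-iz$ in place of $z$. The real part of $-iz$ is $w\notin\V$, and the claim follows.

\emph{Step 3: the extension.} Set $\V'=\V+\F u$ and $L'(x+\alpha u)=Lx+\alpha v$ for $x\in\V$ and $\alpha\in\F$. By~\eqref{eq:uv1} and~\eqref{eq:uv2}, we have $h_{L'}(u,u)=0$ and $h_{L'}(u,x)=0$ for $x\in\V$. Hence
\[
h_{L'}(x+\alpha u,\,x'+\alpha'u)=h_L(x,x'),
\]
so $L'$ is dissipative and the two forms have the same rank.

The space $\V'$ is the orthogonal sum of $\V_1$ and $\V_2':=\V_2+\F u$. For $x\in\V_1$ we have $v^*Lx=t^2u^*x=0$. Together with~\eqref{eq:split}, this gives $L'\V_1\perp L'\V_2'$. The singular values of $L'$ are therefore $\sigma_1(L),\dots,\sigma_{c-1}(L)$ together with those of $L'|_{\V_2'}$. For $x\in\V_2$ and $\alpha\in\F$,
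\[
t^2\|x+\alpha u\|^2-\|Lx+\alpha v\|^2=\big(t^2\|x\|^2-\|Lx\|^2\big)+|\alpha|^2\big(t^2\|u\|^2-\|v\|^2\big)\ge0,
\]
because the mixed terms cancel by~\eqref{eq:uv2}. Thus $\|L'|_{\V_2'}\|\le t$, with equality by~\eqref{eq:split}. So the $c$ largest singular values of $L'$ are $\sigma_1(L),\dots,\sigma_{c-1}(L)$ and $t=\sigma_c(L)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X,Y\in\F^{n,m}$ with $\Sd_\F(X,Y)\ne\emptyset$, and let $\tau$ be given by~\eqref{eq:tau}.
\begin{enumerate}
\item {\rm Singular values:} There is $\Delta_\star\in\Sd_\F(X,Y)$ such that
\begin{equation}\label{eq:main}
\sigma_k(\Delta_\star)\le\tau_k\qquad\text{for }k=1,\dots,n,
\end{equation}
and $\rank(\Delta_\star+\Delta_\star^*)=\rank(X^*Y+Y^*X)$, which is the least possible rank.
\item {\rm Minimal norm:} For every unitarily invariant norm,
\begin{equation}\label{eq:uin}
\uin{YX^\dagger}\le\min_{\Delta\in\Sd_\F(X,Y)}\uin{\Delta}\le\uin{\Delta_\star}\le\Phi(\tau).
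\end{equation}
\item {\rm Sharpness:} Prescribe $p\ge1$, $0\le d\le\min\{p,n-p\}$, and $\sigma_1\ge\dots\ge\sigma_p\ge0$ with $\sigma_j>0$ for $j\le d$. There is a real pair $(X,Y)$ with these data for which the minimum in~\eqref{eq:uin} equals $\Phi(\tau)$, for both fields and every unitarily invariant norm. For this pair, a dissipative mapping that satisfies~\eqref{eq:main} does so with equality for every $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\mathcal W=\range[X~~Y]$ with $\F^{p+d}$ by means of an orthonormal basis. Let $L_d:\range X\to\mathcal W$ be the restriction of $T$. Its domain has codimension $d$ in $\mathcal W$. Its singular values are the $\sigma_j$, because $T$ vanishes on $(\range X)^\perp$. Since $h_{L_d}(X\xi,X\xi')=\xi^*(X^*Y+Y^*X)\xi'$, the map $L_d$ is dissipative and $\rank h_{L_d}=\rank(X^*Y+Y^*X)$.

We construct successive dissipative extensions $L_{d-1},\dots,L_0$ with values in $\mathcal W$, such that the domain of $L_c$ has codimension $c$ in $\mathcal W$ and
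\begin{equation}\label{eq:flag}
\sigma_j(L_c)=\sigma_j\quad\text{for }j\le c+1,\qquad \rank h_{L_c}=\rank h_{L_d}.
\end{equation}
This holds for $c=d$. If it holds for some $c\ge1$, then $\sigma_c(L_c)=\sigma_c>0$, and Lemma~\ref{lem:step} provides $L_{c-1}$.

Let $\Delta_\star$ act as $L_0$ on $\mathcal W$ and as zero on $\mathcal W^\perp$. Then $\Delta_\star\in\Sd_\F(X,Y)$, and $\Delta_\star+\Delta_\star^*$ has the stated rank. This rank is minimal, since $X^*(\Delta+\Delta^*)X=X^*Y+Y^*X$ whenever $\Delta X=Y$. By Lemma~\ref{lem:std} and~\eqref{eq:flag},
\[
\sigma_{2j}(\Delta_\star)\le\sigma_{2j-1}(\Delta_\star)=\sigma_{j+(j-1)}(L_0)\le\sigma_j(L_{j-1})=\sigma_j\qquad\text{for }j=1,\dots,d .
\]
For $k>2d$, the same lemma gives $\sigma_k(\Delta_\star)\le\sigma_{k-d}(L_d)=\sigma_{k-d}$. This proves~\eqref{eq:main}.

The minimum in~\eqref{eq:uin} exists because $\Sd_\F(X,Y)$ is closed. The inequalities follow from~\eqref{eq:lower}, \eqref{eq:main} and the monotonicity of $\Phi$.

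For the sharpness, take
\[
X=[e_1~\cdots~e_p],\qquad Y=[\sigma_1e_{p+1}~\cdots~\sigma_de_{p+d}~~\sigma_{d+1}e_{d+1}~\cdots~\sigma_pe_p].
\]
This pair has the prescribed data and satisfies the conditions of Theorem~\ref{thm:exist}. Let $\Delta\in\Sd_\C(X,Y)$. The first $d$ diagonal entries of the positive semidefinite matrix $\Delta+\Delta^*$ vanish, and hence so do its first $d$ rows. Therefore
\[
\Delta_{p+j,j}=\sigma_j,\quad\Delta_{j,p+j}=-\sigma_j\quad(j\le d),\qquad\Delta_{jj}=\sigma_j\quad(d<j\le p).
\]
These $p+d$ entries lie in distinct rows and distinct columns, so a column permutation moves them to the diagonal. Lemma~\ref{lem:std} now gives $\uin{\Delta}\ge\Phi(\tau)$. In particular $\sum_k\sigma_k(\Delta)^2\ge\sum_k\tau_k^2$, which proves the last assertion.
\end{proof}

The matrix $\Delta_\star$ does not depend on the norm. Each of the $d$ steps of its construction needs one singular value decomposition and one null space computation. For the Schatten norms, Theorem~\ref{thm:main} reads as follows.

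\begin{corollary}
Let $X,Y\in\F^{n,m}$ with $\Sd_\F(X,Y)\neq\emptyset$. Then $\Delta_\star$ has the minimal spectral norm $\|YX^\dagger\|$, and
\[
\|\Delta_\star\|_{S_q}\le2^{1/q}\,\|YX^\dagger\|_{S_q}\qquad\text{for all }1\le q<\infty .
\]
When $n\ge2p$, there are pairs for which no dissipative mapping achieves a smaller constant.
\end{corollary}

The statement on the rank yields a strengthening of Krein's theorem for matrices, which is the case $k=1$ of the next result.

\begin{corollary}
Let $X,Y\in\C^{n,m}$ satisfy $TX=Y$ and $X^*Y=Y^*X$. Then there is a Hermitian matrix $H$ with $HX=Y$ and $\sigma_k(H)\le\tau_k$ for all $k$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the pair $(X,iY)$. Then $\Delta_\star+\Delta_\star^*$ has rank zero, so $H=-i\Delta_\star$ is Hermitian and has the required properties.
\end{proof}

\subsection{Real dissipative mappings}

Real DH systems lead to real mappings between complex matrices $X$ and $Y$. Set $X_0=[\real X~~\imag X]$ and $Y_0=[\real Y~~\imag Y]$. Then $\Sd_\R(X,Y)=\Sd_\R(X_0,Y_0)$, so every result stated here for $\F=\R$ applies to this problem. In~\cite[Section~3.1]{BGS21}, it is formulated with $\mathcal X=[X~~\overline X]$ and $\mathcal Y=[Y~~\overline Y]$. These matrices arise from $X_0$ and $Y_0$ by right multiplication with the same multiple of a unitary matrix, so $Y_0X_0^\dagger=\mathcal Y\mathcal X^\dagger$. Thus~\eqref{eq:main} and~\eqref{eq:uin} hold for $\Sd_\R(X,Y)$, with $\mathcal X,\mathcal Y$ in place of $X,Y$ in the bounds.

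\section{Dissipative mappings of minimal spectral norm}\label{sec:spec}

If only one singular value is of interest, the recursion can be replaced by a formula. For $t\in\R$, define
\[
\Delta_t:=itI_n+W(W^*X)^\dagger W^*,\qquad\text{where }W=Y-itX .
\]

\begin{theorem}\label{thm:spec}
Let $X,Y\in\C^{n,m}$ with $\Sd_\C(X,Y)\ne\emptyset$.
\begin{enumerate}
\item {\rm Spectral norm:} For $t=\pm\|YX^\dagger\|$, the matrix $\Delta_t$ belongs to $\Sd_\C(X,Y)$ and has the minimal spectral norm $\|YX^\dagger\|$. If $X$ and $Y$ are real, the same is true of its entrywise real part.
\item {\rm Individual singular values:} For each $k=1,\dots,n$,
\[
\inf_{\Delta\in\Sd_\C(X,Y)}\sigma_k(\Delta)=\sigma_k(YX^\dagger).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G=W^*X$. Call $t$ \emph{regular} if both $\nul(G)$ and $\nul(G^*)$ are contained in $\nul(W)$.

Every $t$ with $|t|\ge\sigma_1$ is regular. Indeed, if $G\xi=0$ or $G^*\xi=0$, then $\xi^*G^*\xi=0$. For $x=X\xi$ this reads $x^*Tx=it\|x\|^2$, and Lemma~\ref{lem:cs} gives $W\xi=Tx-itx=0$.

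Moreover, all but finitely many $t$ are regular. To see this, write $X=U_1S$, where $U_1\in\C^{n,p}$ has orthonormal columns and $S$ has full row rank. Then $G^*=S^*(U_1^*TU_1-itI_p)S$. Unless $it$ is an eigenvalue of $U_1^*TU_1$, both null spaces equal $\nul(X)$. This space is contained in $\nul(W)$ because $W=(T-itI_n)X$.

Let $t$ be regular, so that $WG^\dagger G=W=WGG^\dagger$. The first equality gives $\Delta_tX=Y$. With $F=G^\dagger W^*$, the second gives
\[
F^*G^*F=WGG^\dagger G^\dagger W^*=WF=\Delta_t-itI_n .
\]
Consequently,
\begin{align*}
\Delta_t+\Delta_t^*&=F^*(G^*+G)F=F^*(X^*Y+Y^*X)F\succeq0,\\
t^2I_n-\Delta_t^*\Delta_t&=F^*(itG^*-itG-W^*W)F\\
&=F^*(t^2X^*X-Y^*Y)F=(XF)^*(t^2I_n-T^*T)(XF).
\end{align*}
Thus $\Delta_t\in\Sd_\C(X,Y)$. If $|t|\ge\sigma_k$, then $t^2I_n-T^*T$ has at most $k-1$ negative eigenvalues. The same then holds for $t^2I_n-\Delta_t^*\Delta_t$, which means that $\sigma_k(\Delta_t)\le|t|$.

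In view of~\eqref{eq:lower}, the first item follows with $k=1$ and $|t|=\sigma_1$. The second follows by letting $t$ decrease to $\sigma_k$ through regular values. For real data, the set of spectral norm minimizers is convex and closed under complex conjugation, so it contains $(\Delta_t+\overline{\Delta_t})/2$.
\end{proof}

The matrix $\Delta_t$ has the eigenvalue $it$ with multiplicity at least $n-p$. Unlike $\Delta_\star$, it can therefore be far from minimal in other norms.

\begin{remark}\label{rem:CL}
The minimal value in the first item can also be deduced from~\cite{CL01}. Scale so that $\|T\|=1$, complete $U_1$ to a unitary matrix $U=[U_1~~U_2]$, and set $A=U_1^*TU_1$ and $B=U_2^*TU_1$. Then $A$ is a contraction with $A+A^*\succeq0$. By the theorem of Choi and Li, it is the $(1,1)$ block of a unitary matrix $V\in\C^{2p,2p}$ with $V+V^*\succeq0$. Since $B^*B\preceq I_p-A^*A=V_{21}^*V_{21}$, we have $B=CV_{21}$ for a contraction $C$. Then $U(I_p\oplus C)V(I_p\oplus C)^*U^*$ is a contraction in $\Sd_\C(X,Y)$. The second item is related to the work of Baidiuk and Hassi~\cite{BH14} on selfadjoint extensions of a symmetric operator $L$ that preserve the negative index of $I-L^*L$. Their result concerns a single threshold $t$, whereas Theorem~\ref{thm:main} treats all thresholds with one matrix.
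\end{remark}

\section{Dissipative mappings of minimal Frobenius norm}\label{sec:frob}

In this section, $X,Y\in\F^{n,m}$ and $\Sd_\F(X,Y)\ne\emptyset$. We assume $p<n$, since otherwise $\mathcal H=T$ is the only solution. Let $U=[U_1~~U_2]\in\F^{n,n}$ be unitary with $\range U_1=\range X$, and set
\[
A=U_1^*TU_1,\qquad B=U_2^*TU_1=[b_1~\cdots~b_p].
\]
As $A+A^*\succeq0$, we can choose $U_1$ so that $A+A^*=\diag(\nu_1,\dots,\nu_s,0,\dots,0)$ with all $\nu_j>0$. The solutions of $\Delta X=Y$ are the matrices
\begin{equation}\label{eq:param}
\Delta=U\begin{bmatrix}A&(E-B)^*\\B&D\end{bmatrix}U^*,\qquad E\in\F^{n-p,p},\quad D\in\F^{n-p,n-p},
\end{equation}
and $\mathcal H$ corresponds to $E=0$ and $D=0$. By Lemma~\ref{lem:block}, $\Delta$ is dissipative if and only if there are $\ell_1,\dots,\ell_s\in\F^{n-p}$ with
\begin{equation}\label{eq:cons}
E=[\nu_1\ell_1~\cdots~\nu_s\ell_s~~0~\cdots~0],\qquad D+D^*\succeq\sum_{j=1}^s\nu_j\ell_j\ell_j^* .
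\end{equation}
This is the parametrization of~\cite{BGS21}, essentially in the form of~\cite[Lemma~3.2]{GS25}. The minimization in~\cite{BGS21} first sets $D=0$, which forces $E=0$. However, a small $E$ can lower $\|E-B\|_F^2$ to first order while raising $\|D\|_F^2$ only to fourth order.

Equation~\eqref{eq:K} below is the optimality condition of the quartic problem in~\cite{GS25}, written for the block $D$. We derive it by duality, which also identifies the exact error in~\eqref{eq:H}. For $K\succeq0$ in $\F^{n-p,n-p}$, define
\[
g(K):=\|K\|_F^2+\sum_{j=1}^s\nu_j\,b_j^*(K+\nu_jI)^{-1}b_j .
\]

\begin{theorem}\label{thm:frob}
With the above notation, the equation
\begin{equation}\label{eq:K}
K=\frac12\sum_{j=1}^s\nu_j\,(K+\nu_jI)^{-1}b_jb_j^*(K+\nu_jI)^{-1}
\end{equation}
has exactly one positive semidefinite solution $K_0$, and the following statements hold.
\begin{enumerate}
\item {\rm Minimal norm mapping:}
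\begin{equation}\label{eq:frob}
\min_{\Delta\in\Sd_\F(X,Y)}\|\Delta\|_F^2=\|\mathcal H\|_F^2-g(K_0)=\|\mathcal H\|_F^2-\min_{K\succeq0}g(K).
\end{equation}
The unique minimizer $\Delta_F$ is given by~\eqref{eq:param}--\eqref{eq:cons} with $D=K_0$ and $\ell_j=(K_0+\nu_jI)^{-1}b_j$. It equals $\mathcal H$ if and only if $B(A+A^*)=0$.
\item {\rm Sharp comparison:} With $\varphi=(1+\sqrt5)/2$,
\begin{equation}\label{eq:golden}
\|\Delta_F\|_F^2\le\|\mathcal H\|_F^2\le\varphi\,\|\Delta_F\|_F^2,
\end{equation}
and the constant $\varphi$ is attained by a pair of vectors in $\R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The right-hand side of~\eqref{eq:K} is a continuous map of the compact convex set
\[
\Big\{K\succeq0:~\trace K\le\sum_{j=1}^s\frac{\|b_j\|^2}{2\nu_j}\Big\}
\]
into itself. By Brouwer's theorem, it has a fixed point $K_0$.

Let $\Delta$ be given by~\eqref{eq:param}--\eqref{eq:cons}, and let $K\succeq0$ be arbitrary. Then
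\[
\|D\|_F^2=\|D-K\|_F^2+\trace\big(K(D+D^*)\big)-\|K\|_F^2\ge\|D-K\|_F^2+\sum_{j=1}^s\nu_j\ell_j^*K\ell_j-\|K\|_F^2 .
\]
It follows that
\begin{align}
\|\Delta\|_F^2-\|\mathcal H\|_F^2&=\|D\|_F^2+\sum_{j=1}^s\big(\nu_j^2\|\ell_j\|^2-2\nu_j\real(\ell_j^*b_j)\big)\nonumber\\
&\ge\|D-K\|_F^2-\|K\|_F^2+\sum_{j=1}^s\nu_j\big(\ell_j^*(K+\nu_jI)\ell_j-2\real(\ell_j^*b_j)\big)\nonumber\\
&=-g(K)+\|D-K\|_F^2+\sum_{j=1}^s\nu_j\big\|(K+\nu_jI)^{1/2}\ell_j-(K+\nu_jI)^{-1/2}b_j\big\|^2.\label{eq:dual}
\end{align}
In particular, $\|\Delta\|_F^2\ge\|\mathcal H\|_F^2-g(K)$ for all $\Delta\in\Sd_\F(X,Y)$ and all $K\succeq0$.

Now take $K=D=K_0$ and $\ell_j=(K_0+\nu_jI)^{-1}b_j$. By~\eqref{eq:K}, the matrix inequality in~\eqref{eq:cons} is an equality. Hence the resulting matrix $\Delta_F$ is dissipative, and $\|\Delta_F\|_F^2=\|\mathcal H\|_F^2-g(K_0)$. This proves both equalities in~\eqref{eq:frob}. By~\eqref{eq:dual} with $K=K_0$, every minimizer has the same $D$ and $\ell_j$, so the minimizer is unique. The argument applies to any positive semidefinite solution of~\eqref{eq:K} and identifies it with the block $D$ of the minimizer. Thus $K_0$ is unique as well. Finally, $\Delta_F=\mathcal H$ holds exactly when $b_1=\dots=b_s=0$, that is, when $B(A+A^*)=0$.

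Next we prove~\eqref{eq:golden}, whose first inequality is clear. For a dissipative $\Delta$ as in~\eqref{eq:param}, let $a,b,c,\delta$ be the Frobenius norms of $A,B,E-B,D$, respectively. By Lemma~\ref{lem:block},
\[
(b-c)^2\le\|E\|_F^2\le\|A+A^*\|_F\|D+D^*\|_F\le4a\delta\le2(\varphi^{-1}a^2+\varphi\delta^2).
\]
Using $\varphi-1=\varphi^{-1}$, $2\varphi+1=\varphi^3$ and $2\varphi-3=\varphi^{-3}$, we obtain
\begin{align*}
\varphi\|\Delta\|_F^2-\|\mathcal H\|_F^2&=\varphi^{-1}a^2+\varphi\delta^2+\varphi c^2+(\varphi-2)b^2\\
&\ge\tfrac12(b-c)^2+\varphi c^2+(\varphi-2)b^2=\tfrac12\big(\varphi^{-3/2}b-\varphi^{3/2}c\big)^2\ge0 .
\end{align*}
For $x=[1~~0]^T$ and $y=[1~~\varphi^{3/2}]^T$, equation~\eqref{eq:K} reads $K(K+2)^2=\varphi^3$, so $K_0=\varphi^{-1}$. Then $\|\mathcal H\|_F^2=4\varphi+3$ and $g(K_0)=\varphi+2$, which gives $\|\Delta_F\|_F^2=3\varphi+1$. Since $\varphi(3\varphi+1)=4\varphi+3$, the constant is attained.
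\end{proof}

The vector case, which is the one needed for complex DH systems, reduces to a cubic equation. The following statement replaces the minimal norm formula of~\cite[Corollary~3.3]{BGS21}. For real vectors, an equivalent cubic can be obtained from~\cite[Theorem~3.4 and Lemma~3.5]{GS25}.

\begin{corollary}\label{cor:vec}
Let $x,y\in\F^n$ with $x\ne0$ and $\nu:=2\real(x^*y)/\|x\|^2\ge0$. Let $\kappa$ be the unique nonnegative root of $2\kappa(\kappa+\nu)^2=\nu\|\mathcal P_xy\|^2/\|x\|^2$. Then
\[
\min_{\Delta\in\Sd_\F(x,y)}\|\Delta\|_F^2=2\frac{\|y\|^2}{\|x\|^2}-\frac{|x^*y|^2}{\|x\|^4}-\kappa(3\kappa+2\nu).
\]
\end{corollary}
\begin{proof}
Here $\|b_1\|=\|\mathcal P_xy\|/\|x\|$. If $\nu b_1=0$, then $\kappa=0$ and $\Delta_F=\mathcal H$. Otherwise $K_0=\kappa\,b_1b_1^*/\|b_1\|^2$ solves~\eqref{eq:K}, and $g(K_0)=\kappa^2+\nu\|b_1\|^2/(\kappa+\nu)=\kappa(3\kappa+2\nu)$.
\end{proof}

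\begin{remark}
In~\cite[Theorems~5.4 and~5.5]{BGS21}, the squared structured backward error and stability radius of a DH system are bounded from below by an infimum of squared norms of dissipative mappings, which is then evaluated with~\eqref{eq:H}. This evaluation should be made with Corollary~\ref{cor:vec}. Alternatively, by~\eqref{eq:golden}, the infima stated there are valid lower bounds after division by $\varphi$.
\end{remark}

\section{Examples}\label{sec:ex}

We first compare the mappings of this paper on a small problem. We then show that the cubic of Corollary~\ref{cor:vec} has no solvable counterpart for two columns.

\begin{example}
Let $x=[1~~0]^T$ and $y=[1~~3]^T$. Corollary~\ref{cor:vec} gives $\kappa=1$, and $\Delta_F$ is the second matrix in~\eqref{eq:counter}. The real construction of Section~\ref{sec:main} gives
\[
\Delta_\star=\begin{bmatrix}1&-3\rho\\3&\rho\end{bmatrix},\qquad\rho=\frac{\sqrt{10}-1}{\sqrt{10}+1}.
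\]
The norms are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
&$\mathcal H$&$\Delta_F$&$\Delta_\star$\\\hline
spectral&$(1+\sqrt{37})/2\approx3.541$&$1+\sqrt5\approx3.236$&$\sqrt{10}\approx3.162$\\\hline
Frobenius&$\sqrt{19}\approx4.359$&$\sqrt{12}\approx3.464$&$\sqrt{10(1+\rho^2)}\approx3.564$\\\hline
\end{tabular}
\end{center}
Since $\Delta_F$ is the only Frobenius minimizer, no dissipative mapping is minimal in both norms.
\end{example}

\begin{example}
For
\[
X=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad Y=\begin{bmatrix}1/2&0\\0&1\\\sqrt2&1\end{bmatrix},
\]
neither $\Delta_F$ nor $\|\Delta_F\|_F$ can be expressed by radicals over $\mathbb Q$. To prove this, take $U=I_3$. By~\eqref{eq:K}, the $(3,3)$ entry $\kappa$ of $\Delta_F$ satisfies $\kappa=(\kappa+1)^{-2}+(\kappa+2)^{-2}$. It is therefore a root of
\[
f(\lambda)=\lambda^5+6\lambda^4+13\lambda^3+10\lambda^2-2\lambda-5 .
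\]
Modulo $2$, we have $f\equiv\lambda^5+\lambda^3+1$. This polynomial has no root and is not divisible by $\lambda^2+\lambda+1$, so it is irreducible, and $f$ is irreducible over $\mathbb Q$. Modulo $3$, we have $f\equiv(\lambda^2-\lambda-1)(\lambda^3+\lambda^2-1)$, and neither factor has a root. By Dedekind's theorem~\cite[Section~13.4]{Cox12}, the degrees of the irreducible factors of a squarefree reduction form the cycle type of an element of the Galois group of $f$. The group thus contains a $5$-cycle and an element of type $(2,3)$, whose cube is a transposition. Hence it is $S_5$, and $\kappa$ is not expressible by radicals. Finally, \eqref{eq:frob} gives
\[
\|\Delta_F\|_F^2=\frac{29}4-\kappa^2-\frac2{\kappa+1}-\frac2{\kappa+2}.
\]
After clearing denominators, this is a quartic equation for $\kappa$. If $\|\Delta_F\|_F$ were expressible by radicals, then $\kappa$ would be too.
\end{example}

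\section{Conclusion}

We have constructed a dissipative mapping whose singular values are bounded by those of $YX^\dagger$, each repeated at most twice. This determines the worst-case cost of dissipativity in every unitarily invariant norm, over the real and the complex field. We have also given a spectral norm minimizer in closed form, and corrected the Frobenius norm formula of~\cite{BGS21} with a sharp bound on its error.

For norms other than these two, our bounds are sharp in terms of $d$ and the singular values of $YX^\dagger$, but they do not give the minimum for each individual pair $(X,Y)$. Another question left open is the effect of an additional upper bound on $\Delta+\Delta^*$, which arises when the perturbed dissipation matrix of a DH system must stay positive semidefinite.

\end{document}
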